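\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cqfd}{\hfill\rule{2mm}{2mm}\medbreak}
\begin{document}

\title{Equilibrium Scanning Bandwidth against an Adversary of
Unknown Capability: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the linearized Bayesian game of Garnaev and
Trappe, in which a Scanner chooses how much spectrum to monitor without
knowing an Invader's reward or bandwidth limit. Their main theorem gives
the equilibrium of this game. We derive it from two payoff identities
and one water-level condition, with no fixed-point theorem and no
division into parameter regimes. The argument allows any distribution of
the bandwidth limit. Hence it also gives their eleven-case solution for
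a known limit, which previously had its own proof. We obtain all
pure-strategy equilibria. The equilibrium is unique except possibly at
two values of the Scanner's break-even threshold. An example shows that
this exception, which the original statement omits, is necessary.
\end{abstract}

\section{Introduction}

Cognitive radios can find and occupy idle frequencies \cite{H}. Since
the same ability serves a user who has no permission to transmit, shared
spectrum has to be monitored \cite{ALDO}. Both sides then have a
bandwidth to choose. A wide scan is effective but expensive, and a wide
intrusion is profitable but conspicuous.

In \cite{GTK}, Garnaev, Trappe and Kung modeled this conflict by two
games between a Scanner and an Invader. The first fixes the positions of
the bands, and the second their widths. In \cite{GT}, Garnaev and Trappe
made the Invader's bandwidth limit private. Their main result,
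\cite[Theorem~3]{GT}, gives the Bayesian equilibrium of the linearized
second game and asserts that it is unique.\footnote{All our references
to statements of \cite{GT}, including the corrections, concern its arXiv
version. We have not compared it with the revised journal version.}
These two papers contain the only earlier solutions of the second game
that we know.

The proof in \cite{GT} is elementary, but it proceeds by cases. It
computes two best responses with three branches each, averages the
Invader's response, and separates three parameter regimes. In one of them
it inverts the averaged response, which need not be injective. A known
bandwidth limit is then treated by a second argument that runs through
eleven cases.

This paper changes the order of the work. We first locate, on the whole
real line, the level at which the Scanner breaks even, and we impose his
bounds last. The equilibrium condition then consists of one lower and one
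upper bound on his width. Existence holds because these bounds are
ordered, and uniqueness holds exactly when they coincide. One argument
thus replaces the proofs of Theorems~2, 3 and~4 of \cite{GT}. We recover
the equilibrium of \cite[Theorem~3]{GT} for all parameter values, and its
uniqueness for all those at which uniqueness is true.

The ingredients are not new. The linearity of the Scanner's payoff, the
quadratic form of the Invader's payoff and the monotone averaged response
all appear in \cite{GT}; we verify them again here. Describing a solution
by a level and a projection is customary in water-filling games
\cite{SPB,AAG}, and our two levels are the usual generalized inverses of
a monotone function. For completeness we also solve the first game. There
we use the covering and packing argument of \cite{GTK,GT}, which is
classical for Ruckle's hiding game on an interval (\cite{R}; see
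\cite[Example~5]{G}, and \cite{BK} for a related ambush game). For that
game we only merge the two cases of \cite[Theorem~1]{GT}.

Section~\ref{sec:model} recalls the model. Sections~\ref{sec:first}
and~\ref{sec:second} state the solutions of the two games.
Section~\ref{sec:num} gives a numerical example with many equilibria, and
Section~\ref{sec:disc} discusses the method. The theorems are proved in
the Appendix.

\section{Formulation of the scanning problem}\label{sec:model}

The monitored spectrum is the interval $[0,1]$. The Invader is detected
exactly when his band meets the Scanner's band.

\subsection{The first game - placing the bands}

Widths $x,y>0$ with $x+y\le 1$ are given. The Scanner picks
$[s,s+x]\subseteq[0,1]$ and the Invader picks $[t,t+y]\subseteq[0,1]$,
both possibly at random. The Scanner maximizes the detection probability
and the Invader minimizes it. We write $P(x,y)$ for the value.

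\subsection{The second game - choosing the widths}

Fix $0<a<b<1/2$. The Scanner picks $x\in[a,b]$, and an Invader with
bandwidth limit $c\in[a,b]$ picks $y\in[a,c]$. In the linearized model of
\cite{GT}, $P(x,y)$ is replaced by $x+y$ and the payoffs are
\begin{equation}\label{e:pay}
\begin{split}
v_I(x,y)&=Uy(1-x-y)-F(x+y)-C_Iy,\\
v_S(x,y)&=F(x+y)-Vy(1-x-y)-C_Sx.
\end{split}
\end{equation}
Here $F$ is the fine. The positive constants $U$, $V$, $C_I$ and $C_S$
are the reward, the damage and the two costs per unit of bandwidth.

With probability $1-q_0$ the Invader has no interest in bandwidth, and
the model assigns him the width $a$. With probability $q_0$ his payoff is
$v_I$. We take $0<q_0\le1$, as the formulas of \cite{GT} also require.

The limit $c$ is the Invader's type. It is a random variable with values
in a Borel set $\mathcal C\subseteq[a,b]$, and the Scanner knows only its
distribution. We allow any distribution and write $\E$ for expectation
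over $c$. In \cite[Theorem~3]{GT} there is a density $q$, and
$\mathcal C=\{c:q(c)>0\}$.

A strategy of the Invader is a measurable function $\by$ on $\mathcal C$
with $\by(c)\in[a,c]$. The Scanner's expected payoff is
\begin{equation}\label{e:exp}
v_S^E(x,\by)=(1-q_0)v_S(x,a)+q_0\,\E\,v_S(x,\by(c)).
\end{equation}
A pair $(x,\by)$ is a (Bayesian) equilibrium if $x$ maximizes
$v_S^E(\cdot,\by)$ on $[a,b]$ and, for every $c\in\mathcal C$, $\by(c)$
maximizes $v_I(x,\cdot)$ on $[a,c]$.

\section{Equilibrium strategies for the first game}\label{sec:first}

\begin{Theorem}\label{t:first}
Let $d=x+y$ and $N=\lceil(1-y)/d\rceil$. Then $P(x,y)=1/N$. It is optimal
for the Scanner to choose uniformly among the starting points
\[
s_k=\min(kd,1)-x,\qquad k=1,\dots,N.
\]
It is optimal for the Invader to choose uniformly among any $N$ starting
points in $[0,1-y]$ whose pairwise distances exceed $d$, and such points
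exist.
\end{Theorem}

To compare with \cite[Theorem~1]{GT}, put $M=\lfloor1/d\rfloor$. Since
$(M-1)d<1-y<(M+1)d$, we have $N=M$ if $1-Md\le y$, and $N=M+1$ otherwise.
The Scanner's bands are the ones listed there. The Invader's starting
points listed there lie in $[0,1-y]$ and are more than $d$ apart, so they
are covered too. (The bands of the set $A_{-I}$ are printed with length
$y+\epsilon$ and should have length $y$.)

\section{Equilibrium strategies for the second game}\label{sec:second}

\subsection{The water level}\label{sec:level}

For $t\in[-\infty,\infty]$ and $u\le v$, let
$[t]_u^v=\max(u,\min(t,v))$. For real $t$ this is the point of $[u,v]$
nearest to $t$. Put
\begin{gather*}
T=\frac{U-F-C_I}{U},\qquad L(x)=\frac{T-x}{2},\\
r=\frac{C_S-F-(1-q_0)Va}{q_0V}.
\end{gather*}
The number $r$, called $R_{q_0}$ in \cite{GT}, is the Scanner's
break-even threshold. If every type comes as close as he can to a common
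level $t\in\mathbb R$, the mean width is
\[
G(t)=\E\,[t]_a^c .
\]
Let $m=\E c$, and let $\hat c$ be the essential supremum of $c$. The
function $G$ is nondecreasing and $1$-Lipschitz, as is each
$t\mapsto[t]_a^c$. It equals $a$ for $t\le a$ and $m$ for $t\ge\hat c$.
It is strictly increasing in between: for $a\le s<t\le\hat c$ we have
$[s]_a^c<[t]_a^c$ on the event $c>s$, which has positive probability.

By continuity and monotonicity there are levels
$w_-,w_+\in[-\infty,\infty]$ such that, for all real $t$,
\begin{equation}\label{e:levels}
G(t)\le r\iff t\le w_+,\qquad G(t)\ge r\iff t\ge w_-.
\end{equation}

\subsection{Equilibrium strategies: unknown bandwidth limit}

The following is the main theorem.

\begin{Theorem}\label{t:main}
In the linearized second game, with any distribution of $c$, the pair
$(x,\by)$ is an equilibrium if and only if
\begin{equation}\label{e:main}
\begin{gathered}
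{}[T-2w_+]_a^b\le x\le[T-2w_-]_a^b,\\
\by(c)=[L(x)]_a^c\quad\text{for all }c\in\mathcal C.
\end{gathered}
\end{equation}
Moreover:

(a) An equilibrium exists. If $r\notin\{a,m\}$, then $w_-=w_+$ and the
equilibrium is unique.

(b) Put $B(x)=G(L(x))$. Each of the following lines gives an equilibrium
width whenever its condition holds:
\begin{equation}\label{e:old}
x=\begin{cases}
b,& r\le B(b),\\
B^{-1}(r),& B(b)<r<B(a),\\
a,& B(a)\le r.
\end{cases}
\end{equation}
In the middle line, $B(x)=r$ has exactly one root in $[a,b]$.
\end{Theorem}

Formula (\ref{e:old}), with $\by$ as in (\ref{e:main}), is the
equilibrium of \cite[Theorem~3]{GT}, where $B$ is written
$\overline{\mathbf{BR}}_I$. For $r\notin\{a,m\}$ it reduces to
\begin{equation}\label{e:one}
x=[T-2w]_a^b .
\end{equation}
Here $w=w_\pm$ is the root of $\E\min(w,c)=r$ if $a<r<m$. It is $-\infty$
if $r<a$, and $+\infty$ if $r>m$.

Note that (\ref{e:main}) also decides uniqueness at the two exceptional
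thresholds. If $r=a<m$, then $(w_-,w_+)=(-\infty,a)$, and the equilibrium
is unique exactly when $T-2a\ge b$. If $r=m>a$, then
$(w_-,w_+)=(\hat c,\infty)$, and it is unique exactly when
$T-2\hat c\le a$. If $r=a=m$, which is impossible when $c$ has a density,
every $x\in[a,b]$ is an equilibrium width.

\subsection{Equilibrium strategies: known bandwidth limit}

A known limit is a distribution with a single atom, so the next result is
a special case of Theorem~\ref{t:main}.

\begin{Theorem}\label{t:known}
In the linearized second game with known $c$, the pair
\[
x=\begin{cases}
b,& r<a,\\
[T-2r]_a^b,& a\le r\le c,\\
a,& r>c,
\end{cases}
\qquad y=[L(x)]_a^c
\]
is an equilibrium. It is the only one if $r\notin\{a,c\}$.
\end{Theorem}

Writing out the brackets gives the eleven strategy pairs of
\cite[Theorem~4, Table~I]{GT}. The first line gives rows $i_1$--$i_3$ and
the last gives $i_4$--$i_6$. The middle line gives $i_7$ when
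$a\le T-2r\le b$, rows $i_8,i_9$ when $T-2r\le a$, and rows
$i_{10},i_{11}$ when $T-2r>b$. The two kinds of Invader are detected with
probabilities $x+y$ and $x+a$.\footnote{Accordingly, the entry $P_U$ in
row $i_1$ of that table should be $a+b$. In its caption, $(1-q_0)V$
should be $(1-q_0)Va$.}

\section{Numerical illustration}\label{sec:num}

Uniqueness fails inside the parameter range plotted in \cite{GT}. As
there, take $U=V=1$, $a=0.01$, $b=0.3$, $C_S=0.4$ and $C_I=0.1$, with $c$
uniform on $[0.039,0.3]$. Then $m=0.1695$. Choose $q_0=0.8$ and
$F=0.2624$, so that $T=0.6376$ and $r=m$.

For every $x\in[0.01,0.0376]$ we have $L(x)\ge0.3$, so each type's best
response is $\by(c)=c$. Against this strategy, the coefficient of $x$ in
(\ref{e:exp}) is
\[
0.2624-0.4+0.2\cdot0.01+0.8\cdot0.1695=0.
\]
Thus all these widths are equilibrium widths, and the unconditional
uniqueness asserted in \cite[Theorem~3]{GT} is false.

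Now let the fine vary. For $F<0.2624$ we have $r>m$, so $x=0.01$. On
$[0.039,0.3]$ we have $G(t)=m-(0.3-t)^2/0.522$. Hence, for $F$ slightly
above $0.2624$, formula (\ref{e:one}) gives
\[
x=0.3-F+\sqrt{2.61\,(F-0.2624)}.
\]
The Scanner's width therefore jumps from $0.01$ to $0.0376$. This is a
jump of the kind reported in \cite{GT}, and the interval of equilibria
fills it exactly.

\section{Discussion}\label{sec:disc}

The proof rests on two features of the linearized model. All types of
Invader aim at the same level, and the Scanner's incentive depends only
on their mean width. The distribution of types therefore enters only
through the levels $w_\pm$. The three regimes and the eleven cases of
\cite{GT} are the ways in which two projections can be active, so they
need no separate arguments. We make no claim about the second game with
the exact detection probability of Theorem~\ref{t:first}, where the
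Scanner's payoff is no longer affine in $x$.

\section{Appendix}

\subsection{Proof of Theorem~\ref{t:first}}

The bands meet exactly when $t$ lies in the window $[s-y,s+x]$, of length
$d$. The window of $s_k$ contains $[(k-1)d,kd]\cap[0,1]$. Since
$Nd\ge1-y$, these $N$ windows cover $[0,1-y]$, and the Scanner secures at
least $1/N$.

Since $(N-1)d<1-y$, the interval $[0,1-y]$ contains $N$ points with
pairwise distances greater than $d$. A window contains at most one of
them, so the Invader concedes at most $1/N$. \cqfd

\subsection{Proof of Theorem~\ref{t:main}}

Expanding (\ref{e:pay}) and (\ref{e:exp}) gives
\begin{gather*}
v_I(x,y)=UL(x)^2-Fx-U\bigl(y-L(x)\bigr)^2,\\
v_S^E(x',\by)-v_S^E(x,\by)=q_0V\bigl(\E\by(c)-r\bigr)(x'-x).
\end{gather*}
By the first identity, the only best response of type $c$ is
$\by(c)=[L(x)]_a^c$. Its mean is $B(x)=G(L(x))$. By the second identity,
the Scanner then gains neither by widening nor by narrowing his band
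exactly when
\begin{equation}\label{e:test}
\begin{gathered}
x=b\ \text{ or }\ G(L(x))\le r,\quad\text{and}\\
x=a\ \text{ or }\ G(L(x))\ge r.
\end{gathered}
\end{equation}
By (\ref{e:levels}), the two inequalities here are $x\ge T-2w_+$ and
$x\le T-2w_-$. So, for $x\in[a,b]$, the first line says
$x\ge[T-2w_+]_a^b$ and the second says $x\le[T-2w_-]_a^b$. This proves
(\ref{e:main}).

(a) Every real $t$ satisfies $G(t)\le r$ or $G(t)\ge r$. Hence
$w_-\le w_+$, and the interval in (\ref{e:main}) is nonempty. If
$w_-<w_+$, then $G=r$ between them. By Section~\ref{sec:level}, the only
values that $G$ takes more than once are $a$ and $m$.

(b) The first and last lines of (\ref{e:old}) satisfy (\ref{e:test}). If
$B(b)<r<B(a)$, neither endpoint does, so the equilibrium widths are the
roots of $B(x)=r$ in $[a,b]$. As $a\le B(b)<r<B(a)\le m$, there is
exactly one by (a). \cqfd

\subsection{Proof of Theorem~\ref{t:known}}

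Apply Theorem~\ref{t:main} with $G(t)=[t]_a^c$ and $m=c$. Both levels are
$-\infty$ if $r<a$, and both are $+\infty$ if $r>c$. Otherwise $G(r)=r$,
so $w_-\le r\le w_+$ and $x=[T-2r]_a^b$ satisfies (\ref{e:main}). \cqfd

\end{document}
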